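\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\md}{\mathrm{mid}}
\newcommand{\eop}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Riemannian Fixed Point Optimization under Negative Curvature:\\
Hierarchies of Any Depth and Faster-than-Euclidean Optimal Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
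\end{center}

\noindent{\bf Abstract:}
This paper studies convex optimization over the fixed point sets of quasinonexpansive mappings on Hadamard manifolds of pinched negative curvature, and on products of such manifolds.
We show that the curvature alone makes the problem well-posed whenever the constraints are active.
For every convex objective function, the diameters of the sets of $4^{-k}$-optimal points are square summable in $k$, and this criterion is exact.
Every smooth convex objective function has quartic growth.
Two consequences follow.
First, on a single negatively curved manifold, one stochastic iteration with universal step-sizes converges almost surely to a solution of every convex hierarchical problem, with any number of levels and without error bounds.
Second, with active constraints and a linear error bound for the mapping, the optimal error after $n$ oracle calls is of order $(n\ln n)^{-1/2}$ for nonsmooth functions, $n^{-2/3}$ for smooth functions with stochastic gradients, and $n^{-4}$ for smooth functions with exact gradients and projections.
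The Euclidean orders under the same assumptions are $n^{-1/2}$, $n^{-1/2}$, and $n^{-2}$.
The upper bounds are independent of the dimension, and the matching lower bounds hold in hyperbolic space.

\medskip
\noindent{\bf Keywords:} fixed point, growth condition, Hadamard manifold, hierarchical optimization, oracle complexity, quasinonexpansive mapping\\
\noindent{\bf Mathematics Subject Classification:} 53C20, 65K05, 90C15, 90C25, 90C60

\noindent\hrulefill

\section{Introduction}\label{sec:1}

Hyperbolic embeddings \cite{nickel} and related applications have made negatively curved manifolds a standard setting for optimization.
Iiduka and Sakai \cite{is} proposed to handle complicated constraints on Hadamard manifolds by writing them as fixed point sets of quasinonexpansive mappings.
For a convex objective function, their stochastic algorithm gives a one-sided error bound of order at best $n^{-1/2}$, together with statements about limits inferior along the iterates.
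Part of their motivation was the hope that constrained and hierarchical problems might be solved better on a manifold than in Euclidean space.

Later complexity results point the other way.
The known rates for geodesically convex functions have the Euclidean exponents, with constants that deteriorate with the curvature \cite{kimyang,mrp,zs}.
This deterioration is unavoidable \cite{cb,hm}, and for unconstrained Lipschitz problems it has now been determined exactly \cite{cris,wu}.
Curvature does help for the smaller class of horospherically convex functions \cite{ck,han}, but there the gain is in the dependence on the initial distance, and not in the exponent of the accuracy.

Hierarchical problems have a further difficulty, which is already present in Euclidean space.
The standard proofs that the whole sequence converges to a solution of a two-level problem use strong convexity \cite{yamada} or a growth condition on the lower level (see \cite{bot} and references therein).
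Methods for three or more levels need weights tied to the unknown functions \cite{cabot} or conditions on the generated sequence \cite{triple}.

This paper shows that strictly negative curvature improves both the rates and the convergence theory.
Its geometric contribution is a growth theorem for arbitrary convex functions on arbitrary compact convex sets, provided that the constraints are active (Theorem \ref{thm:growth}).
The mechanism is as follows.
Start at an infeasible point whose value is below the optimal value, and move halfway to a distant, nearly optimal point.
By convexity, about half of the advantage in value is retained.
By negative curvature, strictly less than half of the infeasibility is retained.
If distant, nearly optimal points were always available, repeating this step would contradict the Lipschitz continuity of the function.

The algorithmic contribution has two parts.
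A weighted form of the iteration in \cite{is} solves convex hierarchies of any depth (Theorem \ref{thm:hier}).
Moreover, problems with active constraints can be solved at the rates in Table \ref{table:1} (Theorems \ref{thm:sto} and \ref{thm:acc}), and none of these rates can be improved (Theorem \ref{thm:lower}).

\begin{table}[htbp]
\centering
\caption{Optimal dimension-independent error after $n$ oracle calls, with active constraints}\label{table:1}
\begin{tabular}{llcc}
\toprule
Convex function & Oracle & Euclidean space & Negative curvature\\
\midrule
Lipschitz & exact or stochastic & $n^{-1/2}$ & $(n\ln n)^{-1/2}$\\
smooth & stochastic & $n^{-1/2}$ & $n^{-2/3}$\\
smooth & exact & $n^{-2}$ & $n^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

The closest geometric result that we know is due to Criscitiello and Boumal \cite[Proposition 55]{cb}: the Hessian of a $C^3$ convex function on hyperbolic space cannot vanish at a noncritical point.
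That statement does not control individual directions or nonsmooth functions.
It is also classical that a nonvanishing gradient gives growth over a \emph{strongly} convex set \cite{lp} (see \cite{scieur} for manifolds), whereas our sets may be geodesic segments.
The passage from polynomial growth to faster rates is well understood in Euclidean space \cite{ramdas,roulet}, and we borrow restarting from that literature.
Our accelerated step is a projected version of the hybrid proximal extragradient step \cite{js,ms}.
The lower bounds combine classical resisting oracles \cite{ny,nesterov} and two-point testing with new convex functions that are as flat as the curvature permits.

\section{Mathematical Preliminaries}\label{sec:2}

\subsection{Hadamard manifolds of pinched negative curvature}

Throughout, $M:=M^1\times\cdots\times M^I$, where each $M^i$ is a finite-dimensional Hadamard manifold with sectional curvature in $[-b^2,-1]$ and $b\geq1$.
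Any other negative upper bound reduces to $-1$ by rescaling.
The product $M$ is a Hadamard manifold with curvature in $[-b^2,0]$.
We write $\dd^i$ and $\dd$ for the distances of $M^i$ and $M$, $\log_x:=\exp_x^{-1}$, $\Pi_{y\to x}$ for parallel transport along the segment $[y,x]$, and $\md(x,y)$ for its midpoint.
Put $\zeta(t):=bt/\tanh(bt)$.

For all $x,z\in M$ and $v\in T_xM$, \cite[Lemma 5]{zs} gives
\begin{align}\label{cos}
\dd(\exp_xv,z)^2\leq \dd(x,z)^2-2\langle v,\log_xz\rangle+\zeta(\dd(x,z))\|v\|^2 .
\end{align}
We also use the Rauch and Hessian comparison theorems \cite{sakai}.
The mapping $\log_x$ is $1$-Lipschitz.
On the ball of radius $\rho$ in $T_xM$, the mapping $\exp_x$ is Lipschitz with constant $\sinh(b\rho)/(b\rho)\leq e^{b^2\rho^2/6}$.
The Hessian of $\dd(\cdot,p)^2/2$ has eigenvalues in $[1,\zeta(\dd(\cdot,p))]$.
Integrating the last fact along a segment $[y,x]$ that stays within distance $\rho$ of $p$ gives
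\begin{align}\label{transport}
\|\log_xp-\Pi_{y\to x}\log_yp-\log_xy\|\leq(\zeta(\rho)-1)\,\dd(x,y).
\end{align}

\subsection{Convexity and metric projections}

Convexity always means geodesic convexity; see \cite{bh} for the following facts.
We have $\dd(\md(x,p),\md(y,p))\leq \dd(x,y)/2$.
If $Y$ is nonempty, closed, and convex, then $\dd(\cdot,Y)$ is convex, the metric projection $P_Y$ is nonexpansive, and
$\langle\log_{P_Yx}x,\log_{P_Yx}y\rangle\leq0$ for $y\in Y$.

Strict negativity of the curvature enters the upper bounds only through the next proposition.
All of the numbered propositions, theorems, and corollaries are proved in the Supplementary Material.

\begin{prop}\label{prop:mid}
Let $Y\subset M^i$ be closed and convex, $p\in Y$, and $y\in M^i$. Then
\begin{align*}
\sinh \dd^i(\md(y,p),Y)\leq\frac{\sinh \dd^i(y,Y)}{2\cosh(\dd^i(y,p)/2)}.
\end{align*}
\end{prop}

\subsection{Quasinonexpansivity and fixed point sets}

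A mapping $T\colon M\to M$ with $\Fix(T)\neq\emptyset$ is \emph{quasinonexpansive} if $\dd(Ty,z)\leq \dd(y,z)$ for all $y\in M$ and $z\in\Fix(T)$.
Its fixed point set is closed and convex \cite[Proposition 2.1]{is}.
Given a closed convex set $C\supset\Fix(T)$, put $Q(y):=P_C(\md(y,Ty))$.
The CAT(0) inequality for midpoints gives
\begin{align}\label{fejer}
\dd(Q(y),z)^2\leq \dd(y,z)^2-\tfrac14\dd(y,Ty)^2\qquad(y\in M,\ z\in\Fix(T)).
\end{align}

\section{Convex Optimization over Fixed Point Sets under Negative Curvature}\label{sec:3}

Our first problem is the convex case of \cite[Problem 3.1]{is}.

\begin{problem}\label{prob:1}
Assume that
\begin{enumerate}
\item[(A1)] each $T^i\colon M^i\to M^i$ is quasinonexpansive, and $X^i:=\Fix(T^i)$ is contained in a compact convex set $C^i$, where $C:=\prod_iC^i$ has diameter at most $D$;
\item[(A2)] $f\colon M\to\mathbb R$ is convex, and is $B$-Lipschitz on $\hat C:=\{x\colon \dd(x,C)\leq1\}$.
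\end{enumerate}
Put $T:=(T^1,\ldots,T^I)$ and $X:=\Fix(T)=\prod_iX^i$.
Find $x_\star\in X$ with $f(x_\star)=f_\star:=\min_Xf$.
\end{problem}

Each of the following assumptions is used only where it is cited.

\begin{assum}\mbox{}
\begin{enumerate}
\item[(A3)] {\em (Active constraints)} There is $\gamma>0$ such that, for each $i$, some $w\in C$ with $w^j\in X^j$ for all $j\neq i$ satisfies $f(w)\leq f_\star-\gamma$.
\item[(A4)] {\em (Smoothness)} $\|\grad f(x)-\Pi_{y\to x}\grad f(y)\|\leq L\,\dd(x,y)$ for $x,y\in\hat C$.
\item[(A5)] {\em (Error bound for $T$)} There is $\tau\geq1$ with $\dd(y,X)\leq\tau\,\dd(y,Ty)$ for $y\in M$.
\end{enumerate}
\end{assum}

Assumption (A3) says that dropping any one of the $I$ constraints lowers the optimal value.
For $I=1$, it holds with some $\gamma$ and some ball $C$ exactly when $X$ contains no unconstrained minimizer of $f$.
Below, a \emph{constant} is a positive number that depends only on $I,b,B,D,\gamma$, and on $L$ and $\tau$ when these are assumed.
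The letter $c$ denotes a constant that may change from line to line.

\begin{example}[Intersection of balls]\label{exp:balls}
{\em Assumption (A5) holds with $\tau=1$ for $T=P_X$.
It also holds for the mappings $T^i=P_1\cdots P_N$ used in the experiments of \cite{is}, where $P_j$ projects onto a ball $Y_j$ with center $o_j$ and radius $\rho_j$, provided that $\bigcap_jY_j$ contains a ball with center $o$ and radius $\rho>0$.
It suffices to check one factor.
The convex function $\max_j(\dd(\cdot,o_j)-\rho_j)$ is at most $-\rho$ at $o$, so its restriction to $[o,y]$ gives $\dd(y,X)\leq(D/\rho)\max_j\dd(y,Y_j)$.
The squared lengths of the $N$ successive projection steps sum to at most
$\dd(y,P_Xy)^2-\dd(Ty,P_Xy)^2\leq2\dd(y,X)\dd(y,Ty)$.
Hence $\max_j\dd(y,Y_j)^2\leq2N\dd(y,X)\dd(y,Ty)$, and we may take $\tau=2ND^2/\rho^2$.}
\end{example}

For $\varepsilon\geq0$, define
\begin{align*}
X(\varepsilon):=\{x\in X\colon f(x)\leq f_\star+\varepsilon\},\qquad
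r^i(\varepsilon):=\max\{\dd^i(x^i,y^i)\colon x,y\in X(\varepsilon)\}.
\end{align*}

\begin{theorem}[Growth from curvature]\label{thm:growth}
Under (A1)--(A3), the following hold for every $i$.
\begin{enumerate}
\item[{\em(i)}] We have
\begin{align}\label{dini}
\prod_{k=1}^{\infty}\cosh\frac{r^i(4^{-k}\gamma)}{4}\leq\frac{2B\sinh D}{\gamma}.
\end{align}
In particular, $\sum_{k\geq1} r^i(4^{-k}\gamma)^2\leq c$, and Problem \ref{prob:1} has a unique solution.
\item[{\em(ii)}] If (A4) also holds, then, for all $\varepsilon\geq0$,
\begin{align}\label{quartic}
1-\frac1{\cosh(r^i(\varepsilon)/4)}\leq\frac D\gamma\sqrt{8(L+B)\varepsilon}.
\end{align}
In particular, $r^i(\varepsilon)\leq c\,\varepsilon^{1/4}$.
\end{enumerate}
\end{theorem}

The theorem applies to all nonempty closed convex sets $X^i\subset C^i$, by taking $T^i=P_{X^i}$.
It has no Euclidean counterpart, as $f(u,z)=u$ on $X=\{0\}\times[-1,1]$ shows.

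We measure the error of a possibly infeasible point $x\in C$ by the convex function
\begin{align*}
\Phi(x):=f(x)-f_\star+2B\,\dd(x,X).
\end{align*}
Since $|f(x)-f(P_Xx)|\leq B\,\dd(x,X)$, we have
\begin{align}\label{merit}
\Phi(x)\geq\Phi(P_Xx)+B\,\dd(x,X)\quad\text{and}\quad\Phi(x)\geq|f(x)-f_\star|.
\end{align}

\begin{corollary}\label{cor:growth}
Under (A1)--(A3), every $x\in C\setminus\{x_\star\}$ satisfies
\begin{align}\label{g1}
\dd(x,x_\star)^2\leq\frac{c}{\ln(2+1/\Phi(x))}.
\end{align}
If (A4) also holds, there is a constant $\mu$ such that
\begin{align}\label{g2}
\mu\,\dd(x,x_\star)^4\leq\Phi(x)\qquad(x\in C).
\end{align}
\end{corollary}

Our second problem adds any number of further levels.

\begin{problem}\label{prob:2}
Let $I=1$, assume (A1), and let $f_1,\ldots,f_J\colon M\to\mathbb R$ be convex.
Find a point of $X_J$, where
\begin{align*}
X_0:=\Fix(T),\qquad X_j:=\argmin_{x\in X_{j-1}}f_j(x)\quad(j=1,\ldots,J).
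\end{align*}
\end{problem}

The stochastic oracles satisfy the following conditions.
For Problem \ref{prob:1}, we set $J:=1$ and $f_1:=f$.
\begin{enumerate}
\item[(C1)] The samples $\xi_1,\xi_2,\ldots$ are independent copies of a random element $\xi$.
\item[(C2)] For each $j$, a measurable oracle returns $\G_j(x,\xi)\in T_xM$ with $\E[\G_j(x,\xi)]\in\partial f_j(x)$, and $\E[\|\G_j(x,\xi)\|^2]\leq B^2$ for $x\in C$.
\end{enumerate}
The oracle outputs need not be gradients of convex functions.

\section{Riemannian Fixed Point Optimization Algorithms}\label{sec:4}

For $J=1$, Algorithm \ref{algo:1} is \cite[Algorithm 1]{is} with relaxation parameter $1/2$ and without momentum or adaptive scaling.
For $J>1$, it weights the levels geometrically.

\begin{algorithm}[htbp]
\caption{Hierarchical stochastic fixed point algorithm}\label{algo:1}
\begin{algorithmic}[1]
\REQUIRE $x_1=\bar x_1\in C$, $(\alpha_n)\subset(0,\infty)$, $(\epsilon_n)\subset(0,1]$
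\FOR{$n=1,2,\ldots$}
\STATE $g_n:=\sum_{j=1}^J\epsilon_n^{j-1}\G_j(x_n,\xi_n)$
\STATE $y_n:=\exp_{x_n}(-\alpha_ng_n)$
\STATE $x_{n+1}:=Q(y_n)$
\STATE $\bar x_{n+1}:=\exp_{\bar x_n}\bigl(\frac1{n+1}\log_{\bar x_n}x_{n+1}\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm \ref{algo:2} applies when exact gradients and $P_X$ are available.
Each of its iterations uses two gradients and one projection.

\begin{algorithm}[htbp]
\caption{One stage of the accelerated algorithm}\label{algo:2}
\begin{algorithmic}[1]
\REQUIRE $x_0=q_0\in X$, $\lambda>0$, $N\geq1$
\FOR{$k=0,\ldots,N-1$}
\STATE $y_k:=\exp_{x_k}\bigl(\frac2{k+2}\log_{x_k}q_k\bigr)$
\STATE $p_k:=\exp_{y_k}(-\lambda\grad f(y_k))$, \ $x_{k+1}:=P_X(p_k)$
\STATE $v_k:=\grad f(x_{k+1})+\lambda^{-1}\log_{x_{k+1}}p_k$
\STATE $q_{k+1}:=\exp_{x_{k+1}}\bigl(\log_{x_{k+1}}q_k-\frac{\lambda(k+1)}2v_k\bigr)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

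\section{Convergence Analyses of Algorithms \ref{algo:1} and \ref{algo:2}}\label{sec:5}

\subsection{Hierarchical optimization}

The first theorem needs none of (A3)--(A5).

\begin{theorem}\label{thm:hier}
Consider Problem \ref{prob:2} under (C1) and (C2).
Suppose that $z_n\to z$ and $\dd(z_n,Tz_n)\to0$ imply $z\in\Fix(T)$, as is the case for continuous $T$.
If
\begin{align*}
\sum_{n}\alpha_n^2<\infty,\qquad\epsilon_n\to0,\qquad\sum_n\alpha_n\epsilon_n^{J-1}=\infty,
\end{align*}
then the sequence $(x_n)$ of Algorithm \ref{algo:1} converges almost surely to a point of $X_J$.
\end{theorem}

The single choice $\alpha_n=n^{-2/3}$, $\epsilon_n=1/\ln(n+2)$ therefore works for all depths and all data.
Already for $J=1$, the theorem replaces the limit inferior statements of \cite{is} by convergence of the whole sequence.

\begin{example}[Geometric weights in Euclidean space]
{\em Let $X_0=\{(u,v,w)\in\mathbb R^3\colon w^2\leq uv,\ 0\leq u,v\leq1\}$, $f_1=u/8$, $f_2=-w$, and $f_3=v$.
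Then $X_3=\{0\}$.
On the surface $w=\sqrt{uv}$, we have $f_1+\epsilon f_2+\epsilon^2f_3=(\sqrt u-4\epsilon\sqrt v)^2/8-\epsilon^2v$.
Thus, for $0<\epsilon\leq1/4$, the weighted sum is minimized over $X_0$ at $(16\epsilon^2,1,4\epsilon)$, which stays far from $X_3$.
Without curvature, the weights of Algorithm \ref{algo:1} can select the wrong point even for linear objectives.}
\end{example}

\subsection{Nonsmooth and smooth stochastic optimization}

\begin{theorem}\label{thm:sto}
Consider Problem \ref{prob:1} under (A3), (A5), (C1), and (C2).
\begin{enumerate}
\item[{\em(i)}] Algorithm \ref{algo:1} with $\alpha_n:=(n\ln(n+1))^{-1/2}$ satisfies
\begin{align*}
\E[\Phi(\bar x_n)]\leq\frac{c}{\sqrt{n\ln(n+1)}}\qquad(n\geq1).
\end{align*}
\item[{\em(ii)}] If (A4) also holds, Algorithm \ref{algo:1} with $\alpha_n:=n^{-2/3}$ satisfies
\begin{align*}
\E[\Phi(\bar x_n)]\leq c\,n^{-2/3}\qquad(n\geq1).
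\end{align*}
\end{enumerate}
\end{theorem}

These step-sizes use no problem parameters.
By \eqref{merit}, the same rates hold for $\E[|f(\bar x_n)-f_\star|]$ and $\E[\dd(\bar x_n,X)]$.

\subsection{Smooth optimization with exact gradients}

\begin{theorem}\label{thm:acc}
Consider Problem \ref{prob:1} under (A3) and (A4), and let $\lambda:=\min\{1/(8L),1/(4bB)\}$.
There is a constant $r_0$ such that, if $\dd(x_0,x_\star)\leq r\leq r_0$ and $N:=\lceil8/(r\sqrt{\lambda\mu})\rceil$, then Algorithm \ref{algo:2} satisfies
\begin{align}\label{stage}
f(x_N)-f_\star\leq\mu r^4/16\quad\text{and}\quad \dd(x_N,x_\star)\leq r/2 .
\end{align}
Consequently, a restarted method that uses at most $n$ gradients and $n$ projections onto $X$ returns $\hat x_n\in X$ with
\begin{align*}
f(\hat x_n)-f_\star\leq c\,n^{-4}\quad\text{and}\quad \dd(\hat x_n,x_\star)\leq c\,n^{-1}.
\end{align*}
\end{theorem}

\section{Lower Bounds and Comparisons}\label{sec:6}

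\subsection{Preliminaries}

We use the hyperboloid model of $\mathbb H^m$ ($m\geq2$).
A point is written as $x=(u,z)\in\mathbb R\times\mathbb R^{m-1}$, and its time coordinate is $s:=\sqrt{1+\|x\|^2}$, where the norm is Euclidean.
In this section,
\begin{align*}
C:=\{\|x\|\leq1\},\qquad X:=C\cap\{u=0\},\qquad T:=P_X,\qquad\gamma:=1/80 .
\end{align*}
Thus (A1) and (A5) hold with $I=b=\tau=1$ and $D=2$.

\subsection{Sharpness of the growth theorem}

\begin{theorem}\label{thm:sharp}
Let $r_1\geq r_2\geq\cdots\geq0$ satisfy $\sum_kr_k^2\leq1/288$.
There are convex functions $\varphi,\varphi_0\colon\mathbb H^m\to\mathbb R$ that are nonnegative on $X$, vanish at $0$, are at most $-1/40$ at $(-1/8,0)$, and satisfy
\begin{align*}
\varphi(0,z)\leq4^{-k}\gamma\quad(\|z\|\leq r_k,\ k\geq1),\qquad\varphi_0(0,z)=\|z\|^4 .
\end{align*}
Both satisfy (A2), and $\varphi_0$ satisfies (A4), with absolute constants $B$ and $L$.
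\end{theorem}

For $f=\varphi$, the set $X(4^{-k}\gamma)$ has diameter at least $r_k$ for every $k$.
Hence, up to a constant factor, square summability is the only restriction on how slowly these diameters can decay.
The function $\varphi_0$ shows that the exponent $1/4$ in Theorem \ref{thm:growth}(ii) is exact.

\subsection{Optimality of the rates}

A \emph{method} knows $C$ and $X$, makes $n$ adaptive oracle calls anywhere in $\mathbb H^m$, and returns a point $\hat x\in C$.

\begin{theorem}\label{thm:lower}
There are absolute constants $B,L,c_0,n_0$ such that the following hold for $n\geq n_0$.
\begin{enumerate}
\item[{\em(i)}] Let $m\geq2n+3$.
For every deterministic method, there are a function satisfying (A2) and (A3) and an oracle for its exact values and subgradients such that $\Phi(\hat x)\geq c_0(n\ln n)^{-1/2}$.
There is also a function satisfying (A2)--(A4) such that $\Phi(\hat x)\geq c_0n^{-4}$.
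\item[{\em(ii)}] Let $m\geq2$.
For every randomized method, there are a function satisfying (A2) and (A3) and an oracle satisfying (C1) and (C2) such that $\E[\Phi(\hat x)]\geq c_0(n\ln n)^{-1/2}$.
There is also such a pair that satisfies (A4) and has $\E[\Phi(\hat x)]\geq c_0n^{-2/3}$.
\end{enumerate}
\end{theorem}

In Euclidean space, (A3) gives no advantage.
Any instance $\min_{z\in Z}F(z)$ can be rewritten as the minimization of $F(z)+u$ over $\{0\}\times Z$, and this problem satisfies (A3).
The classical lower bounds \cite{ny,nesterov} therefore persist, which gives the Euclidean column of Table \ref{table:1}.
On the other hand, the hyperbolic lower bounds in \cite{cb,cris,wu} concern functions whose global minimizers are feasible.
Thus the improvement requires both the curvature and the active constraint.

\section{Conclusion}\label{sec:7}

Under pinched negative curvature, every convex problem with active constraints obeys a universal growth condition, whose exact form we determined.
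This condition lets one stochastic fixed point iteration solve hierarchies of any depth, and it improves the optimal convergence rate in each of the three oracle settings considered.
Some limitations remain.
The hierarchical result is for a single factor, Algorithm \ref{algo:2} needs $P_X$ and the problem constants, and the lower bounds for exact oracles cover deterministic methods only.
We have not analyzed the adaptive step-size rules or the nonconvex objectives of \cite{is}.

\begin{thebibliography}{99}\small
\bibitem{bot} Bo\c{t}, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: Unified convergence via continuous-time dynamics. arXiv:2505.14389 (2025)
\bibitem{bh} Bridson, M.R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999)
\bibitem{cabot} Cabot, A.: Proximal point algorithm controlled by a slowly vanishing term: Applications to hierarchical minimization. SIAM J. Optim. 15 (2005)
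\bibitem{cris} Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
\bibitem{cb} Criscitiello, C., Boumal, N.: Curvature and complexity: Better lower bounds for geodesically convex optimization. COLT (2023), arXiv:2306.02959
\bibitem{ck} Criscitiello, C., Kim, J.: Horospherically convex optimization on Hadamard manifolds, Part I: Analysis and algorithms. arXiv:2505.16970 (2025)
\bibitem{hm} Hamilton, L., Moitra, A.: A no-go theorem for robust acceleration in the hyperbolic plane. NeurIPS (2021)
\bibitem{han} Han, A.: The blessing and curse of curvature in higher-order optimization: Horospherical versus geodesic convexity. arXiv:2608.06719 (2026)
\bibitem{triple} Iiduka, H.: Iterative algorithm for solving triple-hierarchical constrained optimization problem. J. Optim. Theory Appl. 148 (2011)
\bibitem{is} Iiduka, H., Sakai, H.: Riemannian stochastic fixed point optimization algorithm. arXiv:2012.09346 (2020)
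\bibitem{js} Jin, J., Sra, S.: Understanding Riemannian acceleration via a proximal extragradient framework. COLT (2022)
\bibitem{kimyang} Kim, J., Yang, I.: Accelerated gradient methods for geodesically convex optimization: Tractable algorithms and convergence analysis. ICML (2022)
\bibitem{lp} Levitin, E.S., Polyak, B.T.: Constrained minimization methods. USSR Comput. Math. Math. Phys. 6 (1966)
\bibitem{mrp} Mart\'inez-Rubio, D., Pokutta, S.: Accelerated Riemannian optimization: Handling constraints with a prox to bound geometric penalties. COLT (2023)
\bibitem{ms} Monteiro, R.D.C., Svaiter, B.F.: An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim. 23 (2013)
\bibitem{ny} Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
\bibitem{nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
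\bibitem{nickel} Nickel, M., Kiela, D.: Poincar\'e embeddings for learning hierarchical representations. NeurIPS (2017)
\bibitem{ramdas} Ramdas, A., Singh, A.: Optimal rates for stochastic convex optimization under Tsybakov noise condition. ICML (2013)
\bibitem{roulet} Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM J. Optim. 30 (2020)
\bibitem{sakai} Sakai, T.: Riemannian Geometry. American Mathematical Society (1996)
\bibitem{scieur} Scieur, D., Mart\'inez-Rubio, D., Kerdreux, T., d'Aspremont, A., Pokutta, S.: Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583 (2023)
\bibitem{wu} Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184 (2026)
\bibitem{yamada} Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications. Elsevier (2001)
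\bibitem{zs} Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. COLT (2016)
\end{thebibliography}

\newpage
\section*{Supplementary Material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\section*{Proofs of Proposition \ref{prop:mid}, Theorem \ref{thm:growth}, and Corollary \ref{cor:growth}}

{\em Proof of Proposition \ref{prop:mid}:}
Let $q:=P_Yy$, and let $(\bar p,\bar q,\bar y)$ be a comparison triangle in $\mathbb H^2$ for $(p,q,y)$.
Put $\bar w:=\md(\bar y,\bar p)$ and $\bar Y:=[\bar p,\bar q]$.
Since $M^i$ is CAT($-1$) and $[p,q]\subset Y$, we have $\dd^i(\md(y,p),Y)\leq \dd(\bar w,\bar Y)$.
We may therefore assume that $\bar w\notin\bar Y$.

Take the line through $P_{\bar Y}\bar w$ perpendicular to $[P_{\bar Y}\bar w,\bar w]$.
Let $\ell$ be the hyperbolic sine of the signed distance to this line, positive at $\bar w$.
Then $\ell\leq0$ on $\bar Y$, $\ell(\bar w)=\sinh\dd(\bar w,\bar Y)$, and $\ell(\bar y)\leq\sinh\dd(\bar y,\bar q)=\sinh\dd^i(y,Y)$.
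The function $\ell$ is linear in the hyperboloid model, so $\ddot\ell=\ell$ along unit speed geodesics. Hence
\begin{align*}
\ell(\bar w)=\frac{\ell(\bar p)+\ell(\bar y)}{2\cosh(\dd^i(y,p)/2)},
\end{align*}
and the claim follows. \eop

\noindent{\em Proof of Theorem \ref{thm:growth}:}
Fix $i$.
By the triangle inequality, for every $y\in M$ and $\varepsilon\geq0$,
\begin{align}\label{far}
\text{there is }p\in X(\varepsilon)\text{ with }\dd^i(y^i,p^i)\geq r^i(\varepsilon)/2 .
\end{align}

(i) Put $\rho_k:=r^i(4^{-k}\gamma)$, and let $w_0$ be the point in (A3).
Given $w_{k-1}$, choose $p_k\in X(4^{-k}\gamma)$ by applying \eqref{far} to $y=w_{k-1}$, and set $w_k:=\md(w_{k-1},p_k)$.
Each $w_k$ lies in $C$ and has $w_k^j\in X^j$ for $j\neq i$.
Proposition \ref{prop:mid} and induction give
\begin{align*}
\dd(w_k,X)\leq\sinh\dd^i(w_k^i,X^i)\leq\frac{2^{-k}\sinh D}{\prod_{j=1}^k\cosh(\rho_j/4)} .
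\end{align*}
Convexity of $f$ gives
\begin{align*}
2^k(f(w_k)-f_\star)\leq2^{k-1}(f(w_{k-1})-f_\star)+2^{-k-1}\gamma ,
\end{align*}
and so $2^k(f(w_k)-f_\star)\leq-\gamma/2$ for all $k$.
Since $f(w_k)-f_\star\geq-B\,\dd(w_k,X)$, we obtain \eqref{dini}.
Square summability follows because $\ln\cosh(t/4)\geq t^2/c$ on $[0,D]$.
Finally, $r^i(0)\leq\rho_k\to0$ for every $i$, so the solution is unique.

(ii) Let $\grad^if$ be the $i$th component of the gradient.
Let $p_0$ maximize its norm over the compact convex set $X(\varepsilon)$, and call the maximum $g$.
Since $X$ is a product, optimality gives $\langle\grad^jf(x_\star),\log_{x_\star^j}x^j\rangle\geq0$ for every $j$ and $x^j\in X^j$.
The point $w$ in (A3) therefore satisfies $-\gamma\geq f(w)-f_\star\geq-D\|\grad^if(x_\star)\|$.
Hence $\gamma/D\leq g\leq B$.

For $t\in[0,1]$, let $y:=\exp_{p_0}(-t\grad^if(p_0)/g)$, which differs from $p_0$ only in the $i$th factor.
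Choose $p$ by \eqref{far}, and put $q:=\md(y,p)$.
Smoothness and convexity give
\begin{align}\label{up}
f(q)\leq f_\star+\varepsilon-gt/2+Lt^2/4 .
\end{align}
The point $p_1:=\md(p_0,p)$ lies in $X(\varepsilon)$, and $\dd(P_Xq,p_1)\leq \dd(q,p_1)\leq t/2$.
Thus $\|\grad^if(P_Xq)\|\leq g+Lt/2$ and $\dd(q,X)\leq t/2$.
Let $\eta$ be the left-hand side of \eqref{quartic}.
Proposition \ref{prop:mid} and $\sinh t\leq t+t^2/4$ give $\dd(q,X)\leq(1-\eta)t/2+t^2/8$.
The points $q$ and $P_Xq$ differ only in the $i$th factor, so convexity yields
\begin{align}\label{low}
f(q)\geq f_\star-(g+Lt/2)\,\dd(q,X)\geq f_\star-(1-\eta)gt/2-Bt^2/8-Lt^2/4 .
\end{align}
Inequalities \eqref{up} and \eqref{low} imply $2\varepsilon\geq g\eta t-(L+B)t^2$.
The choice $t:=g\eta/(2(L+B))\leq1/2$ gives $\varepsilon\geq g^2\eta^2/(8(L+B))$, which proves \eqref{quartic}.
The last assertion follows because $1-1/\cosh(t/4)\geq t^2/c$ on $[0,D]$. \eop

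\noindent{\em Proof of Corollary \ref{cor:growth}:}
Put $\varepsilon:=\Phi(x)\leq3BD$.
By \eqref{merit}, $P_Xx\in X(\varepsilon)$ and $\dd(x,X)\leq\varepsilon/B$, so
\begin{align*}
\dd(x,x_\star)\leq\varepsilon/B+\Bigl(\sum_ir^i(\varepsilon)^2\Bigr)^{1/2}.
\end{align*}
If $0<\varepsilon\leq\gamma/4$, monotonicity of $r^i$ and Theorem \ref{thm:growth}(i) give $\lfloor\log_4(\gamma/\varepsilon)\rfloor\,r^i(\varepsilon)^2\leq c$.
If $\varepsilon>\gamma/4$, we use $\dd(x,x_\star)\leq D$.
This proves \eqref{g1}.
Theorem \ref{thm:growth}(ii) gives \eqref{g2} in the same way. \eop

\section*{Proofs of Theorems \ref{thm:hier}, \ref{thm:sto}, and \ref{thm:acc}}

For Algorithm \ref{algo:1} and a fixed $z\in\Fix(T)$, put $d_n:=\dd(x_n,z)$.
Inequalities \eqref{cos} and \eqref{fejer} and the subgradient inequality give
\begin{align}\label{basic}
d_{n+1}^2\leq d_n^2-\Gamma_n+e_n,
\end{align}
where
\begin{align*}
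\Gamma_n&:=2\alpha_n\sum_{j=1}^J\epsilon_n^{j-1}(f_j(x_n)-f_j(z))+\tfrac14\dd(y_n,Ty_n)^2,\\
e_n&:=2\alpha_n\bigl\langle g_n-\E[g_n\mid\xi_1,\ldots,\xi_{n-1}],\log_{x_n}z\bigr\rangle+\zeta(D)\alpha_n^2\|g_n\|^2 .
\end{align*}

\noindent{\em Proof of Theorem \ref{thm:hier}:}
The sets $X_j$ are nonempty, compact, and convex. Take $z\in X_J$.
We have $\E[\|g_n\|^2]\leq J^2B^2$ and $\sum\alpha_n^2<\infty$.
Hence the first terms of the $e_n$ sum to an $L^2$-bounded martingale, and the second terms have an integrable sum.
Almost surely, therefore, $\sum e_n$ converges and $\dd(x_n,y_n)=\alpha_n\|g_n\|\to0$.
We work on an event of probability one on which this holds for all $z$ in a countable dense subset of $X_J$.

Let $\ell$ be the first index with $\min_{X_{\ell-1}}f_\ell>\min_Cf_\ell$, and put $\ell:=J+1$ if there is none.
Then $X_{\ell-1}=X_0\cap\bigcap_{j<\ell}\argmin_Cf_j$. Define
\begin{align*}
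\Psi_n:=\dd(y_n,Ty_n)^2+\sum_{j<\ell}\bigl(f_j(x_n)-\min_Cf_j\bigr),
\end{align*}
a sum of nonnegative terms.
By the assumption on $T$, if $\Psi_n\to0$ and $x_n\to x$ along a subsequence, then $x\in X_{\ell-1}$.

Suppose first that $\ell=J+1$.
Then $\Gamma_n\geq\alpha_n\epsilon_n^{J-1}\Psi_n\geq0$ for large $n$.
By \eqref{basic}, $(d_n)$ converges and $\sum\Gamma_n<\infty$.
Thus $\liminf\Psi_n=0$, and $(x_n)$ has a cluster point $x\in X_J$.
By density, $\dd(x_n,z)$ converges for every $z\in X_J$.
Taking $z=x$ shows that $x_n\to x$.

Suppose next that $\ell\leq J$.
The convex function $f_\ell$ is Lipschitz on compact sets, so Theorem \ref{thm:growth}(i) applies to it on $X_{\ell-1}$.
Hence $X_\ell=X_J=\{z\}$.
Fix $\rho>0$.
There is $\eta>0$ such that
\begin{align}\label{dich}
\max\{\Psi_n,\ f_\ell(x_n)-f_\ell(z)\}\geq\eta\quad\text{for all large $n$ with }d_n\geq\rho .
\end{align}
Indeed, otherwise a subsequence would converge to a point $x\in X_{\ell-1}$ with $f_\ell(x)\leq f_\ell(z)$ and $x\neq z$.
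Since the $f_j$ are bounded on $C$,
\begin{align*}
\frac{\Gamma_n}{2\alpha_n\epsilon_n^{\ell-1}}\geq\min\Bigl\{\frac1{\epsilon_n},\frac1{8\alpha_n}\Bigr\}\Psi_n+f_\ell(x_n)-f_\ell(z)-\mathcal O(\epsilon_n).
\end{align*}
The coefficient of $\Psi_n$ tends to infinity.
So \eqref{dich} gives $\Gamma_n\geq\eta\alpha_n\epsilon_n^{J-1}$ for all large $n$ with $d_n\geq\rho$.
By \eqref{basic} and $\sum\alpha_n\epsilon_n^{J-1}=\infty$, we have $d_n<\rho$ infinitely often.
For large $n$ with $d_n\geq\rho$, let $k<n$ be the last index with $d_k<\rho$. Then
\begin{align*}
d_n^2\leq d_{k+1}^2+\sum_{j=k+1}^{n-1}e_j\leq(\rho+\alpha_k\|g_k\|)^2+\sum_{j=k+1}^{n-1}e_j .
\end{align*}
As $n\to\infty$, also $k\to\infty$, and hence $\limsup d_n\leq\rho$.
Since $\rho$ is arbitrary, $x_n\to z$. \eop

\noindent{\em Proof of Theorem \ref{thm:sto}:}
Take $z:=x_\star$, and put $\Delta_1:=1/\alpha_1$ and $\Delta_k:=1/\alpha_k-1/\alpha_{k-1}$ for $k\geq2$.
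Taking expectations in \eqref{basic}, dividing by $2\alpha_k$, and summing gives
\begin{align*}
\sum_{k=1}^n\E[f(x_k)-f_\star]\leq\frac12\sum_{k=1}^n\Delta_k\E[d_k^2]+\frac{\zeta(D)B^2}2\sum_{k=1}^n\alpha_k .
\end{align*}
Assumption (A5) and \eqref{fejer}, applied with the fixed point $P_Xy_k$, give
\begin{align*}
\dd(x_{k+1},X)\leq\Bigl(1-\frac1{8\tau^2}\Bigr)\bigl(\dd(x_k,X)+\alpha_k\|g_k\|\bigr).
\end{align*}
Therefore $\sum_{k\leq n}\E[\dd(x_k,X)]\leq8\tau^2(D+B\sum_{k\leq n}\alpha_k)$.
Combining the two estimates yields
\begin{align}\label{sum}
\sum_{k=1}^n\E[\Phi(x_k)]\leq\frac12\sum_{k=1}^n\Delta_k\E[d_k^2]+c\sum_{k=1}^n\alpha_k .
\end{align}
We claim that, in both cases,
\begin{align}\label{absorb}
\Delta_kd_k^2\leq\Phi(x_k)+c\,\alpha_k .
\end{align}
In case (i), $\Delta_k\leq(1+\ln(k+1))\alpha_k$.
If $\Phi(x_k)\geq D^2\Delta_k$, then \eqref{absorb} follows from $d_k\leq D$.
Otherwise $\Phi(x_k)\leq c\,k^{-1/4}$, so \eqref{g1} gives $d_k^2\leq c/\ln(k+1)$, and $\Delta_kd_k^2\leq c\,\alpha_k$.
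In case (ii), $\Delta_k\leq k^{-1/3}$, and \eqref{g2} gives
\begin{align*}
\Delta_kd_k^2\leq\mu d_k^4+\frac{\Delta_k^2}{4\mu}\leq\Phi(x_k)+\frac{\alpha_k}{4\mu}.
\end{align*}
By \eqref{sum} and \eqref{absorb}, $\sum_{k\leq n}\E[\Phi(x_k)]\leq c\sum_{k\leq n}\alpha_k\leq c\,n\alpha_n$.
Convexity and induction give $\Phi(\bar x_n)\leq n^{-1}\sum_{k\leq n}\Phi(x_k)$.
Hence $\E[\Phi(\bar x_n)]\leq c\,\alpha_n$. \eop

\noindent{\em Proof of Theorem \ref{thm:acc}:}
Put $A_k:=\lambda k(k+1)/4$ and $a_k:=A_{k+1}-A_k=\lambda(k+1)/2$.
Then $a_k/A_{k+1}=2/(k+2)$ and $a_k^2\leq\lambda A_{k+1}$.
Define
\begin{align*}
F_k:=f(x_k)-f_\star,\quad V_k:=2A_kF_k+\dd(q_k,x_\star)^2,\quad R_k:=\max\{\dd(x_k,x_\star),\dd(q_k,x_\star)\}.
\end{align*}
We have $V_0\leq r^2$.
We show by induction that $V_k\leq2r^2$ for $k\leq N$, provided that the constant $r_0\leq1$ is small enough.

Assume that $V_j\leq2r^2$ for all $j\leq k$, where $k<N$.
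For $k\geq1$, \eqref{g2} gives $\dd(x_k,x_\star)^2\leq2r/(k\sqrt{\lambda\mu})$.
Also $R_0\leq r$ and $k+1\leq N\leq c/r$. Thus
\begin{align}\label{radius}
(R_k+r)^2\leq\frac{c_1r}{k+1}
\end{align}
with a constant $c_1$ that does not depend on $r_0$.
In particular, $3R_k\leq1/(2b)$ if $r_0$ is small.
Note that $\zeta(1/(2b))\leq9/8$.

For any point $w$, write $\hat w:=\log_{x_{k+1}}w$, and put $\delta:=\|\hat y_k\|$.
Convexity of $f$ and the projection inequality give
\begin{align}\label{sub}
f(w)\geq f(x_{k+1})+\langle v_k,\hat w\rangle\qquad(w\in X).
\end{align}
We have $\dd(y_k,x_\star)\leq R_k$, $\dd(y_k,p_k)\leq\lambda B\leq1/(4b)$, and $\dd(x_{k+1},p_k)\leq \dd(x_\star,p_k)\leq1/(2b)$.
So the segment $[y_k,x_{k+1}]$ lies in $\hat C$ and within distance $1/(2b)$ of $p_k$.
By (A4) and \eqref{transport},
\begin{align}\label{rel}
\|\lambda v_k-\hat y_k\|\leq(\lambda L+1/8)\delta\leq\delta/4 .
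\end{align}
Inequality \eqref{sub} gives $\langle v_k,\hat x_\star\rangle\leq0$, so $\langle\hat y_k,\hat x_\star\rangle\leq\delta\|\hat x_\star\|/4$. Hence
\begin{align*}
R_k^2\geq\|\hat y_k-\hat x_\star\|^2\geq\tfrac34(\delta^2+\|\hat x_\star\|^2),
\end{align*}
and $\|\hat x_\star\|\leq2R_k$.
Thus $[y_k,x_{k+1}]$ lies within distance $3R_k$ of both $x_k$ and $q_k$.

Put $\tilde y:=(A_k\hat x_k+a_k\hat q_k)/A_{k+1}$.
Since $A_k\log_{y_k}x_k+a_k\log_{y_k}q_k=0$, two applications of \eqref{transport} give $\|\tilde y-\hat y_k\|\leq\delta/8$.
With \eqref{rel}, we obtain $\|\lambda v_k-\tilde y\|\leq3\delta/8\leq\|\tilde y\|$.
Now use \eqref{sub} with $w=x_k$ and $w=x_\star$, together with $\hat q_{k+1}=\hat q_k-a_kv_k$:
\begin{align*}
2A_{k+1}F_{k+1}+\|\hat q_{k+1}-\hat x_\star\|^2
&\leq2A_kF_k+\|\hat q_k-\hat x_\star\|^2-2A_{k+1}\langle v_k,\tilde y\rangle+a_k^2\|v_k\|^2\\
&\leq V_k+\frac{A_{k+1}}\lambda\bigl(\|\lambda v_k-\tilde y\|^2-\|\tilde y\|^2\bigr)\leq V_k .
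\end{align*}
In particular, $\hat q_{k+1}$ and $\hat x_\star$ have norm at most $2(R_k+r)$.
The Lipschitz bound for the exponential mapping and \eqref{radius} now give
\begin{align*}
V_{k+1}\leq\exp\Bigl(\frac{4b^2c_1r}{3(k+1)}\Bigr)V_k .
\end{align*}
The same estimate holds at all earlier steps, so
$V_{k+1}\leq r^2\exp\bigl(\tfrac43b^2c_1r(1+\ln N)\bigr)$.
Since $N\leq c/r$, this is at most $2r^2$ when $r_0$ is small.
The induction is complete.

It follows that $F_N\leq r^2/A_N\leq4r^2/(\lambda N^2)\leq\mu r^4/16$, and \eqref{g2} gives the second half of \eqref{stage}.

To start the method, run Algorithm \ref{algo:1} with $T=P_X$ and exact gradients, and project its output onto $X$.
By Theorem \ref{thm:sto}(ii) and \eqref{g2}, a constant number of steps gives a point within distance $r_0$ of $x_\star$.
Then run stages with $r=2^{-j}r_0$ for $j=0,1,\ldots$, each starting from the previous output.
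The total cost through stage $j$ is at most $c\,2^j$, and the error after it is at most $c\,2^{-4j}$.
Returning the output of the last completed stage, or any point of $X$ if there is none, proves the theorem. \eop

\section*{Proofs of Theorems \ref{thm:sharp} and \ref{thm:lower}}

Along a unit speed geodesic of $\mathbb H^m$,
\begin{align}\label{geo}
\ddot x=x,\qquad\ddot s=s,\qquad\|\dot x\|^2=1+\dot s^2,\qquad|\dot s|\leq\|x\| .
\end{align}
Hence $1\leq\|\dot x\|\leq s$ and $(\|x\|^2)''\geq2s^2$.
If $\ell$ is a linear function of $(s,x)$, then $\ddot\ell=\ell$, so $|\ell|$ and $\ell^2$ are convex on $\mathbb H^m$.

\medskip
\noindent{\em Proof of Theorem \ref{thm:sharp}:}
Let $h:=u(1-\|z\|^2/2)$. By \eqref{geo},
\begin{align}\label{hdd}
\ddot h=\dot u\,(u\dot u-2\langle z,\dot z\rangle)-u\bigl(\dot s^2+\tfrac32\|z\|^2\bigr)
\geq-2s\|x\||\dot u|-\tfrac52|u|\|x\|^2 .
\end{align}
Since $(u^2)''=2\dot u^2+2u^2$, completing squares gives
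\begin{align*}
(h+u^2)''\geq-\tfrac12s^2\|x\|^2-\tfrac{25}{32}\|x\|^4\geq-2s^2\|x\|^2 .
\end{align*}
The convex function $(\|x\|^2-r^2)_+^2$ has second derivative at least $4s^2(\|x\|^2-r^2)_+$ almost everywhere.
Therefore
\begin{align*}
h_r:=h+u^2+(\|x\|^2-r^2)_+^2
\end{align*}
has nonnegative second derivative wherever $\|x\|^2\geq2r^2$.
In particular, the polynomial $\varphi_0:=h_0$ is convex on $\mathbb H^m$, and it has all of the stated properties.

For $k\geq1$, let $\psi_k$ be the even $C^1$ function with $\psi_k(0)=0$ whose second derivative is $72r_k^24^k$ on $|u|<4^{-k}$ and zero on $|u|>4^{-k}$.
Then $\sum_k|\psi_k'|\leq72\sum_kr_k^2\leq1/4$.
Along a geodesic, $(\psi_k(u))''=\psi_k''(u)\dot u^2+u\psi_k'(u)\geq\psi_k''(u)\dot u^2$ almost everywhere.
Define
\begin{align*}
\varphi:=h_{r_1}+\frac{|u|}4+\sum_{k=1}^\infty\psi_k(u)+\sum_{k=1}^\infty4^{-k}\bigl(\|x\|^2-2r_{k+1}^2\bigr)_+ .
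\end{align*}
Every summand of $\varphi$ other than the smooth function $h$ is convex.
Along a geodesic, the singular part of the second derivative of $\varphi$ is thus nonnegative.
It suffices to show that, almost everywhere on $0<\|x\|^2\leq2r_1^2$, some of these summands compensate for $\ddot h$.

Suppose that $2r_{k+1}^2<\|x\|^2\leq2r_k^2$, and put $w:=\max\{|u|,4^{-k}\}\leq1/4$.
Since $r_k^2\leq1/288$, \eqref{hdd} gives
\begin{align*}
\ddot h\geq-3r_k|\dot u|-w/8 .
\end{align*}
Choose $j\in\{1,\ldots,k\}$ with $4^{-j-1}<w\leq4^{-j}$.
The term $\psi_j(u)$ contributes at least $72r_j^24^j\dot u^2\geq18r_k^2\dot u^2/w$.
The term $|u|/4$ and the $k$th term of the last series together contribute at least $|u|/4+2\cdot4^{-k}\geq w/4$.
Because $18r_k^2\dot u^2/w+w/8\geq3r_k|\dot u|$, the function $\varphi$ is convex.

Clearly $\varphi\geq0$ on $X$, $\varphi(0)=0$, and $\varphi$ is Lipschitz on $\hat C$ with an absolute constant.
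For $\|z\|\leq r_k$,
\begin{align*}
\varphi(0,z)\leq r_k^2\sum_{j\geq k}4^{-j}\leq4^{-k}/216\leq4^{-k}\gamma .
\end{align*}
Finally,
$\varphi(-1/8,0)\leq-\frac18+\frac1{64}+\frac1{4096}+\frac1{32}+\frac1{32}+\frac1{192}<-\frac1{40}$. \eop

\noindent{\em Proof of Theorem \ref{thm:lower}:}
By \eqref{merit}, we may assume that $\hat x\in X$.
Let $K:=\lceil\log_4n\rceil$ and $r:=(288K)^{-1/2}$.
Apply Theorem \ref{thm:sharp} with $r_k=r$ for $k\leq K$ and $r_k=0$ otherwise.
Then
\begin{align}\label{flat}
\varphi(0,z)\leq1/n\qquad(\|z\|\leq r).
\end{align}
Fix a measurable selection of subgradients of $\varphi$.

Each function below has the form $\varphi+H$ or $\varphi_0+H$, where $H$ is convex and nonnegative, and $H(-1/8,0)\leq1/80$ for large $n$.
Thus $f_\star\geq0$ and (A3) holds.
Each $H$ is the maximum norm or the squared Euclidean norm of a linear image of $(s,x)$, and the linear mapping has Euclidean operator norm at most $2$.
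By \eqref{geo}, (A2) holds with an absolute constant.
So does (A4) for the functions $\varphi_0+H$, since in those cases $H$ is linear or quadratic in $(s,x)$.

(i) Put $N:=n+1$.
For orthonormal vectors $e_1,\ldots,e_N\in\mathbb R^{m-1}$ and $\kappa>0$ with $N\kappa^2\leq1/2$, write $z_0:=\kappa s$ and $z_i:=\langle e_i,z\rangle$.
Define
\begin{align*}
H_1:=\max_{1\leq i\leq N}|z_0-z_i|,\qquad H_2:=\sum_{i=1}^N(z_{i-1}-z_i)^2 .
\end{align*}
As a subgradient of $H_1$, the oracle uses the gradient of the first maximal term, or zero if $H_1=0$.
Both functions vanish at the point of $X$ whose $z$-part is a multiple of $\sum_ie_i$ with $z_1=\cdots=z_N=z_0$.
That point has $\|z\|^2=N\kappa^2/(1-N\kappa^2)\leq2N\kappa^2$.

Regard $\hat x$ as the $N$th query.
After seeing the $j$th query, choose $e_j$ orthogonal to $e_1,\ldots,e_{j-1}$ and to the $z$-parts of the first $j$ queries.
This is possible because $m-1\geq2N$.
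At the $j$th query, $z_i=0$ for all $i\geq j$.
The oracle answers there, for either $H_1$ or $H_2$, therefore depend only on $e_1,\ldots,e_j$.
So the construction is consistent with one fixed function, and $z_N=0$ at $\hat x$.

For $f=\varphi+H_1$, take $\kappa:=r/\sqrt{2N}$.
Then $f(\hat x)\geq\kappa$, and \eqref{flat} gives $f_\star\leq1/n$.
Hence $\Phi(\hat x)\geq c_0(n\ln n)^{-1/2}$ for large $n$.

For $f=\varphi_0+H_2$, take $\kappa^2:=1/(8N^3)$.
The Cauchy--Schwarz inequality gives $f(\hat x)\geq\kappa^2/N$, while $f_\star\leq4N^2\kappa^4$.
Hence $\Phi(\hat x)\geq1/(16N^4)$.

(ii) Let $\phi$ be either $\varphi$ or $\varphi_0$.
Fix a unit vector $e_1$, and put $z_1:=\langle e_1,z\rangle$, $\theta:=1/(4\sqrt n)$, and
\begin{align*}
f_\pm:=\phi+\theta(s\pm z_1).
\end{align*}
The added term is positive and linear in $(s,x)$, hence convex.
Under $f_\pm$, let $\xi\in\{-1,1\}$ have mean $\pm\theta$.
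The oracle returns the selected subgradient of $\phi$ plus $\grad(\theta s+\xi z_1)$.
This oracle satisfies (C2), and it depends on the sign only through the law of $\xi$.

The relative entropy between the two laws of $(\xi_1,\ldots,\xi_n)$ is $n\theta\ln\frac{1+\theta}{1-\theta}\leq3/16$.
By Pinsker's inequality, their total variation distance is less than $1/2$.
So, for at least one of the two signs, the event that $\pm z_1\geq0$ at $\hat x$ has probability at least $1/4$ under $f_\pm$.
On this event, $f_\pm(\hat x)\geq\theta$.
On the other hand, for $t\in[0,1]$, evaluation at $(0,\mp te_1)$ gives
\begin{align*}
f_\star\leq\phi(0,te_1)+\theta\bigl(\sqrt{1+t^2}-t\bigr)\leq\phi(0,te_1)+\theta-\theta t/2 .
\end{align*}
Since $\Phi\geq0$, it follows that
\begin{align*}
\E[\Phi(\hat x)]\geq\tfrac14\bigl(\theta t/2-\phi(0,te_1)\bigr).
\end{align*}
For $\phi=\varphi$, the choice $t=r$ and \eqref{flat} give $\E[\Phi(\hat x)]\geq c_0(n\ln n)^{-1/2}$ for large $n$.
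For $\phi=\varphi_0$, the choice $t=(\theta/4)^{1/3}$ gives $\E[\Phi(\hat x)]\geq\theta t/16\geq c_0n^{-2/3}$. \eop

\end{document}
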